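\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\bits}{\{0,1\}}
\newcommand{\VC}{\operatorname{VCdim}}
\newcommand{\Ldim}{\operatorname{Ldim}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\eqle}{\equiv_{\mathrm{le}}}

\title{Expressivity of Contradiction Graphs: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the contradiction graphs $G_m(H)$ of a binary concept class $H$, in which realizable samples of length $m$ are joined when they disagree at a point. Campbell, Ibaibarriaga, and Reyzin~\cite{CIR} proved that these graphs determine the realizable samples of each length up to signed relabeling, and that over infinite domains the same is true of their duplicate-free subgraphs. We prove both statements from one short lemma. Given a graph isomorphism, we attach one edge to each point that takes both labels, and send that point to any point at which the image of the edge has a contradiction. No classification of vertices or neighborhoods is needed.

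The same choice, made on $m$ edges of a clique, proves their characterization of VC dimension without counting. Our lemma also applies to duplicate-free graphs of order $m$ over finite domains with at least $3m$ points.
\end{abstract}

\section{Introduction}\label{sec:intro}

Two samples realized by a class $H\subseteq\bits^X$ may disagree about the label of a point. The \emph{contradiction graph} $G_m(H)$ records which pairs of realizable samples of length $m$ disagree, and forgets where they do so. Alon, Moran, Schefler, and Yehudayoff~\cite{AMSY} showed that this is enough information to decide private learnability, and asked what else it decides.

\begin{problem}[Alon et al.~\cite{AMSY}]\label{prob:amsy}
What does the sequence of unlabeled graphs $(G_m(H))_{m\ge1}$ reveal about learning $H$? In particular, does it reveal whether $\VC(H)$ is finite?
\end{problem}

Campbell, Ibaibarriaga, and Reyzin~\cite{CIR} gave two answers. The first is that $\VC(H)\ge m$ exactly when $G_m(H)$ contains a configuration called a \emph{cube-trace clique}. The second, their main theorem, is that two nonempty classes have isomorphic contradiction graphs of every order exactly when they are \emph{learning-equivalent}: for each $m$, renaming points and flipping labels turns the realizable length-$m$ samples of one class into those of the other. Over infinite domains, this remains true when samples with repeated points are deleted from the graphs.

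We give simpler proofs of both answers in their full generality. They rest on one observation: the image of an edge under an isomorphism must have a contradiction somewhere, and if the edge is well chosen, it does not matter which contradiction we pick. For the ordinary graph, the edge attached to a point $x$ joins the constant samples $((x,0),\ldots,(x,0))$ and $((x,1),\ldots,(x,1))$. Picking a contradiction in its image under an isomorphism $f$ defines a map $\theta$ on labeled examples, and a short check gives
\[
e\in S\quad\Longrightarrow\quad\theta(e)\in f(S).
\]
The map obtained in the same way from $f^{-1}$ is then forced to be the inverse of $\theta$. Opposite examples go to opposite examples by construction, so $\theta$ is the relabeling we want.

Section~\ref{sec:cubetrace} treats VC dimension, and Section~\ref{sec:reconstruction} proves the main theorem. The two sections are independent of each other, and neither uses a result from the literature.

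\section{Related work}\label{sec:related}

The dimensions of Vapnik and Chervonenkis~\cite{VC} and of Littlestone~\cite{Lit} govern PAC learning~\cite{BEHW} and mistake-bounded online learning, respectively. Alon et al.~\cite{AMSY} defined contradiction graphs and characterized approximate and pure private learnability through their clique and fractional clique numbers. Moran, Schefler, and Shafer~\cite{MSS} used the latter in their study of stability.

The closest work is that of Campbell et al.~\cite{CIR}, whose proofs are the only earlier ones we know. To prove the main theorem, they first describe in graph-theoretic terms the set $\mathcal V_e$ of vertices containing an example $e$. In the duplicate-free graph, they introduce infinite neighborhoods, decompose them as unions of sets $\mathcal V_e$, classify the minimal nonempty ones, and determine which pairs of these come from opposite examples \cite[Lemmas 5.3, 5.4, and 5.6]{CIR}. In the ordinary graph, they classify the vertices with minimal nonempty neighborhoods \cite[Lemma 5.10]{CIR}, group them by neighborhood, pair the groups, and recover the sets $\mathcal V_e$ from them. This resembles the classical computation of the automorphisms of Kneser graphs, which begins by recognizing the stars \cite[Section 7.8]{GR}. Our proof omits this recognition stage for both graphs, and it needs no separate argument for $m=1$. For VC dimension, we avoid their lemma on covering a cube by two subcubes and their count of informative points \cite[Lemma 4.3 and Theorem 4.4]{CIR}.

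We keep several ingredients of~\cite{CIR}. Besides the definitions, these are the use of constant or padded samples as probes, the easy direction of Theorem~\ref{thm:vc}, and the final passage from a bijection of interesting examples to learning-equivalence. The conclusion of our Lemma~\ref{lem:edge} is also reached in their argument, for the graphs they consider; see the proof of \cite[Lemma 5.7]{CIR}. Our contribution is the direct route to it.

\section{Definitions and preliminaries}\label{sec:defs}

\subsubsection*{Learning theory}

Fix $H\subseteq\bits^X$ and an integer $m\ge1$. An \emph{example} is a pair $e=(x,b)\in X\times\bits$; its \emph{point} is $x$ and its \emph{opposite} is $\bar e=(x,1-b)$. A \emph{sample} is a finite sequence $S$ of examples. The notation $e\in S$ means that $e$ is an entry of $S$, the set of points of these entries is $\supp(S)$, and $e^m$ is the sample consisting of $m$ copies of $e$. A concept $h$ \emph{realizes} $(x,b)$ if $h(x)=b$. A sample is \emph{$H$-realizable} if one concept of $H$ realizes all its entries.

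A finite set of points is \emph{shattered} if $H$ realizes each of its labelings, and $\VC(H)$ is the supremum of the sizes of shattered sets (zero if there are none). Following~\cite{CIR}, we call a point, and the two examples at that point, \emph{interesting} if both examples are realized in $H$. All other points are \emph{boring}. Let $E(H)$ denote the set of interesting examples.

\begin{definition}[Learning-equivalence~\cite{CIR}]
A \emph{signed relabeling} is a bijection $\theta:X\times\bits\to Y\times\bits$ with $\theta(\bar e)=\overline{\theta(e)}$ for all $e$. Equivalently, $\theta(x,b)=(\pi(x),b\oplus\epsilon(x))$ for a bijection $\pi:X\to Y$ and a map $\epsilon:X\to\bits$. It acts on samples entry by entry. Nonempty classes $H\subseteq\bits^X$ and $K\subseteq\bits^Y$ are \emph{learning-equivalent}, written $H\eqle K$, if for each $m\ge1$ some signed relabeling maps the $H$-realizable samples of length $m$ onto the $K$-realizable ones.
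\end{definition}

\subsubsection*{Graph theory}

\begin{definition}[Contradiction graphs~\cite{AMSY,CIR}]
The vertex set of $G_m(H)$ consists of the $H$-realizable samples of length $m$. Adjacency is given by
\[
S\sim T\quad\Longleftrightarrow\quad e\in S\text{ and }\bar e\in T\text{ for some example }e.
\]
The \emph{duplicate-free} graph $G_m^{\df}(H)$ is the subgraph induced by the samples with $m$ distinct points.
\end{definition}

No vertex contains two opposite examples, so there are no loops. An example that witnesses an edge is necessarily interesting.

Let $e=(x,b)$ be interesting and let $F\subseteq X$. A \emph{probe for $e$ avoiding $F$} is a vertex $P$ that contains $e$ and contains no other example with its point in $F$. Thus
\begin{equation}\label{eq:probe}
P\sim S\quad\Longleftrightarrow\quad\bar e\in S,
\qquad\text{for every vertex $S$ with }\supp(S)\subseteq F.
\end{equation}
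In $G_m(H)$, the vertex $e^m$ is a probe for every $F$. In $G_m^{\df}(H)$, a probe exists whenever $|X\setminus F|\ge m$: append to $e$ any $m-1$ distinct points outside $F\cup\{x\}$, labeled by a concept of $H$ that realizes $e$.

\section{Cube-trace cliques}\label{sec:cubetrace}

We first show how to read a shattered set from $m$ edges of a cube-trace clique. A \emph{subcube} of $\bits^m$ is a set obtained by fixing the values of some coordinates, possibly none, and leaving the rest free.

\begin{definition}[Cube-trace clique~\cite{CIR}]
A clique of size $2^m$ is \emph{cube-trace} if its vertices can be indexed as $(S_\sigma)_{\sigma\in\bits^m}$ so that $\{\sigma:S_\sigma\not\sim T\}$ is a subcube for every vertex $T$ of the graph.
\end{definition}

\begin{theorem}[{\cite[Corollary 4.5]{CIR}}]\label{thm:vc}
The graph $G_m(H)$ has a cube-trace clique of size $2^m$ if and only if $\VC(H)\ge m$.
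\end{theorem}

\begin{proof}
Given $m$ shattered points $x_1,\ldots,x_m$, the samples $S_\sigma=((x_i,\sigma_i))_{i=1}^m$ form a clique. Being nonadjacent to a vertex $T$ prescribes $\sigma_i$ for each $x_i\in\supp(T)$ and imposes nothing else, so this clique is cube-trace.

Conversely, let $(S_\sigma)$ be a cube-trace clique. For each interesting example $e$, taking $T=\bar e^{\,m}$ shows that
\[
C(e)=\{\sigma:e\notin S_\sigma\}
\]
is a subcube. Let $u_i$ be the $i$th unit vector. Since $S_{\mathbf 0}\sim S_{u_i}$, we may pick $e_i=(x_i,b_i)\in S_{\mathbf 0}$ with $\bar e_i\in S_{u_i}$. The subcube $C(e_i)$ contains $u_i$ but not $\mathbf 0$, so it fixes $\sigma_i=1$. Likewise, $C(\bar e_i)$ contains $\mathbf 0$ but not $u_i$, so it fixes $\sigma_i=0$. Hence $e_i\in S_\sigma$ whenever $\sigma_i=0$, and $\bar e_i\in S_\sigma$ whenever $\sigma_i=1$. In other words,
\[
(x_i,b_i\oplus\sigma_i)\in S_\sigma\qquad\text{for all $i$ and $\sigma$}.
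\]
So $H$ realizes all $2^m$ patterns on $(x_1,\ldots,x_m)$, and these points are distinct and shattered.
\end{proof}

Isomorphisms carry cube-trace cliques to cube-trace cliques, which gives the following.

\begin{corollary}[{\cite[Theorem 4.6 and Corollary 4.7]{CIR}}]
Whether $\VC(H)\ge m$ depends only on the isomorphism type of $G_m(H)$. Classes with isomorphic contradiction graphs of every order therefore have the same VC dimension.
\end{corollary}

For infinite $X$, the same proof works in $G_m^{\df}(H)$: take $T$ to be a probe for $\bar e$ avoiding $\bigcup_\sigma\supp(S_\sigma)$.

\section{Learning-equivalence from one edge per point}\label{sec:reconstruction}

We now turn to the main theorem, which we state for both graphs at once.

\begin{theorem}[{\cite[Theorems 5.1 and 5.2]{CIR}}]\label{thm:main}
For nonempty classes $H\subseteq\bits^X$ and $K\subseteq\bits^Y$, conditions \textup{(i)} and \textup{(ii)} below are equivalent. If $X$ and $Y$ are infinite, all three are equivalent.
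\begin{enumerate}[label=\textup{(\roman*)}]
\item $H\eqle K$.
\item $G_m(H)\cong G_m(K)$ for all $m\ge1$.
\item $G_m^{\df}(H)\cong G_m^{\df}(K)$ for all $m\ge1$.
\end{enumerate}
\end{theorem}

The proof uses one lemma.

\begin{lemma}\label{lem:edge}
Let $f$ be an isomorphism $G_m(H)\to G_m(K)$, or an isomorphism $G_m^{\df}(H)\to G_m^{\df}(K)$ with $|X|,|Y|\ge3m$. There is a bijection $\theta:E(H)\to E(K)$ that preserves opposites and satisfies
\[
e\in S\quad\Longleftrightarrow\quad\theta(e)\in f(S)
\]
for every $e\in E(H)$ and every vertex $S$.
\end{lemma}

\begin{proof}
Fix an interesting point $x$ of $H$ and put $e_b=(x,b)$. We first find opposite examples $c_0,c_1\in E(K)$ such that
\begin{equation}\label{eq:forward}
e_b\in S\quad\Longrightarrow\quad c_b\in f(S)
\qquad\text{for all vertices $S$ and }b\in\bits.
\end{equation}

\emph{Ordinary graphs.} Since $e_0^m\sim e_1^m$, there are opposite examples $c_0\in f(e_0^m)$ and $c_1\in f(e_1^m)$. The vertex $R=f^{-1}(c_{1-b}^m)$ is then adjacent to $e_b^m$, so it contains $e_{1-b}$. Hence
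\[
e_b\in S\quad\Longrightarrow\quad S\sim R
\quad\Longrightarrow\quad f(S)\sim c_{1-b}^m
\quad\Longrightarrow\quad c_b\in f(S).
\]

\emph{Duplicate-free graphs.} Take disjoint $m$-element sets $Z_0,Z_1\subseteq X\setminus\{x\}$. Let $B_b$ list the points of $Z_b$, labeled by a concept of $H$ realizing $e_b$, and obtain the vertex $A_b$ by replacing the first entry of $B_b$ with $e_b$. Since $A_0\sim A_1$, there are opposite examples $c_0\in f(A_0)$ and $c_1\in f(A_1)$. The vertices $B_b$ and $A_{1-b}$ have disjoint supports, so they are nonadjacent, and therefore $c_b\notin f(B_b)$.

Suppose that $c_b\notin f(S)$. Let $f(R)$ be a probe for $c_{1-b}$ avoiding the at most $2m$ points of $f(B_b)$ and $f(S)$. This probe is adjacent to $f(A_b)$, and by~\eqref{eq:probe} it is adjacent to neither $f(B_b)$ nor $f(S)$. Thus
\[
R\sim A_b,\qquad R\not\sim B_b,\qquad R\not\sim S.
\]
The only entry of $A_b$ missing from $B_b$ is $e_b$, so the first two relations give $e_{1-b}\in R$. The third then gives $e_b\notin S$, proving~\eqref{eq:forward}.

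\emph{The inverse.} In either case, make this choice once for each interesting $x$ and set $\theta(e_b)=c_b$. The map $\theta$ preserves opposites. The same construction for $f^{-1}$ gives $\psi:E(K)\to E(H)$, and
\begin{equation}\label{eq:roundtrip}
e\in S\quad\Longrightarrow\quad\theta(e)\in f(S)
\quad\Longrightarrow\quad\psi(\theta(e))\in S.
\end{equation}
Taking for $S$ a probe for $e$ avoiding the point of $\psi(\theta(e))$ yields $\psi(\theta(e))=e$. By symmetry $\theta\circ\psi$ is also the identity. So $\theta$ is a bijection, and the implications in~\eqref{eq:roundtrip} are equivalences.
\end{proof}

It remains to account for the boring points, which we do as in~\cite{CIR}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A signed relabeling and its inverse preserve contradictions and support sizes, so (i) implies (ii) and (iii).

Assume (ii), or assume (iii) with $X$ and $Y$ infinite. Fix $m$ and an isomorphism $f$ between the graphs of order $m$, and take $\theta$ from Lemma~\ref{lem:edge}. The isolated vertices of $G_1=G_1^{\df}$ are the realized examples at boring points, one for each such point, so an isomorphism of order $1$ matches those of $H$ with those of $K$. Extend $\theta$ by this matching, and by the corresponding matching of their opposites. The result is a signed relabeling.

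Let $S$ be an $H$-realizable sample of length $m$. Some vertex $T$ contains all its entries: take $T=S$ in the ordinary case, and otherwise replace repetitions by fresh points labeled by a concept of $H$ realizing $S$. Choose $k\in K$ realizing $f(T)$. If $e\in S$ is interesting, then $k$ realizes $\theta(e)$ because $\theta(e)\in f(T)$. For any other $e\in S$, every concept of $K$ realizes $\theta(e)$. So $\theta(S)$ is $K$-realizable. The same argument applies to $f^{-1}$ and $\theta^{-1}$, and (i) follows.
\end{proof}

\subsection{Recovering Littlestone dimension}

A \emph{mistake tree} is a complete binary tree in which the two edges below each internal node carry opposite examples. It is \emph{shattered} by $H$ if the sample along each root-to-leaf branch is $H$-realizable. The Littlestone dimension $\Ldim(H)$ is the supremum of the depths of shattered trees~\cite{Lit}.

\begin{corollary}[{\cite[Corollary 5.14]{CIR}}]
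If $G_m(H)\cong G_m(K)$ and $\Ldim(H)\ge m$, then $\Ldim(K)\ge m$.
\end{corollary}

\begin{proof}
Let $f$ be an isomorphism, and take $\theta$ from Lemma~\ref{lem:edge}. Every example in a depth-$m$ tree shattered by $H$ is interesting, and applying $\theta$ to these examples gives another mistake tree. The image of a branch $S$ has all its entries in $f(S)$, so $K$ shatters the new tree.
\end{proof}

\section{Discussion}\label{sec:discussion}

We obtained the relabeling directly from an isomorphism, by following one edge for each interesting point. The longer argument of~\cite{CIR} also supplies an intrinsic description of the sets $\mathcal V_e$. That description is useful for writing explicit graph-theoretic definitions of learning parameters, but Theorem~\ref{thm:main} does not require it.

Infinite neighborhoods are empty in a finite graph, whereas Lemma~\ref{lem:edge} holds for duplicate-free graphs as soon as both domains have $3m$ points. A bound linear in $m$ is necessary. To see this, let $m\ge2$, let $|X|=2m-1$, and let $H$ consist of the two constant functions. Every point is interesting and any two $m$-element subsets of $X$ meet, so $G_m^{\df}(H)$ is complete bipartite. Let $f$ exchange two vertices $S,T$ on the same side with different supports, and fix every other vertex. If $S'\ne S$ is a reordering of $S$, then $S$ and $S'$ contain the same examples, while $f(S)=T$ and $f(S')=S'$ do not. Hence no map $\theta$ as in the lemma exists for the automorphism $f$.

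For $m\ge2$, the smallest bound that can replace $3m$ in Lemma~\ref{lem:edge} therefore lies between $2m$ and $3m$. We leave its exact value open.

\end{document}
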